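# The split equilibrium problem with a finite-dimensional constraint and its norm convergence criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study He's weakly convergent algorithm for the split equilibrium problem when the first problem is linear, the resolvent parameter is constant, and the second problem is a constraint $Ax\in K$ with $K\subset\mathbb R^m$ closed and convex. The first problem then acts through a linear firmly nonexpansive operator $J$ on a Hilbert space. We determine for which $J$ the iterates converge in norm for all consistent data. When $K$ is a half-line, this happens exactly if $J$ is a Ritt operator. It happens for all polyhedra exactly if $I-J$ is angle-bounded, and for all $K$ exactly if $I-J$ has closed range. The last two conditions are already forced by the orthant and the exponential cone of $\mathbb R^3$, respectively. The three classes of operators are distinct.

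**MSC:** 47J25; 47H09; 47A60; 65K10

**Keywords:** split equilibrium problem; strong convergence; Ritt operator; angle-bounded operator; exponential cone

## 1 Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $P_K$ is the projection onto a nonempty closed convex set $K\subset H_2$.

Given bi-functions $f_1,\dots,f_k$ on $H_1$ and $g$ on $K$, the split equilibrium problem of He [1] asks for a common equilibrium $p$ of the $f_i$ such that $Ap$ is an equilibrium of $g$. He gave a weakly convergent algorithm, and obtained strong convergence by adding a projection onto shrinking sets. A feature of his formulation is that the two spaces may differ. In his examples $H_2$ is $\mathbb R$ or $\mathbb R^3$, and $K$ is usually a half-line. This suggests a question. *For which first problems does a finite-dimensional second problem make the shrinking step unnecessary?*

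We answer it for $f_i(x,y)=\langle M_ix,y-x\rangle$, where the $M_i$ are bounded, linear and monotone, with $H_2=\mathbb R^m$, $g\equiv0$ on $K$, and a constant resolvent parameter $r>0$. Algorithm (3.1) of [1] then becomes

$$
u_n=Jx_n,\qquad w_n=P_KAu_n,\qquad x_{n+1}=u_n+\mu A^*(w_n-Au_n),\qquad n\ge0,
\tag{1.1}
$$

where $J=\frac1k\sum_i(I+rM_i)^{-1}$, $\mu>0$ and $\mu\|A\|^2<1$. The solution set is $\Omega=\{p:Jp=p,\ Ap\in K\}$. Our results hold for every linear firmly nonexpansive $J$.

Call $K\subset\mathbb R^m$ *safe for $J$* if (1.1) converges in norm for every $A$ with $\Omega\neq\emptyset$, every admissible $\mu$ and every $x_0$. Put $N=I-J$ and consider three classical conditions:

- **(R)** $J$ is a Ritt operator: $\sup_n n\|J^n-J^{n+1}\|<\infty$.
- **(S)** $N$ is angle-bounded: $|\langle Nx,y\rangle|\le\kappa\langle Nx,x\rangle^{1/2}\langle Ny,y\rangle^{1/2}$ for some $\kappa$ and all $x,y$.
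- **(C)** $N$ has closed range.

The exponential cone $K_{\exp}$ is the closure of $\{(\xi,\eta,\zeta):\eta>0,\ \zeta\ge\eta e^{\xi/\eta}\}$. We prove that the three statements in each row below are equivalent.

| Operator | One set is safe | All sets of a class are safe |
|---|---|---|
| (R) | $\mathbb R_+$ | closed intervals |
| (S) | $\mathbb R^3_+$ | polyhedra in any $\mathbb R^m$, and closed convex sets in $\mathbb R^2$ |
| (C) | $K_{\exp}$ | closed convex sets in any $\mathbb R^m$ |

**Example 1.1** On $\ell^2(\mathbb N;\mathbb R^2)$ let $M=\bigoplus_j j^{-1}M_0$ and $J=(I+M)^{-1}$.

(i) For $M_0=I$, (S) holds and (C) fails.

(ii) For $M_0=\begin{pmatrix}0&-1\\1&1\end{pmatrix}$, $J$ is similar to a diagonal operator with eigenvalues $(1+e^{\pm i\pi/3}/j)^{-1}$, so (R) holds. Let $x,y$ be the images under $I+M$ of the two basis vectors of the $j$th block. Then $\langle Nx,y\rangle\sim j^{-1}$, $\langle Nx,x\rangle=j^{-2}$ and $\langle Ny,y\rangle\sim j^{-1}$, so (S) fails.

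(iii) For $M_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, the eigenvalues of $J$ are $(1\pm i/j)^{-1}$, and (R) fails.

Affine subspaces are always safe, by the theorem of Baillon, Bruck and Reich [2]. Other sufficient conditions for norm convergence of related methods appear in [3, 4]. Failures of norm convergence were found by Genel and Lindenstrauss [5], Baillon [6] and Hundal [7]; see also [8, 9]. Those examples are nonlinear in infinitely many directions, whereas (1.1) is nonlinear in only $m$. Conditions (R) and (S) have been used to study rates for products of linear projections [10]. To our knowledge, they have not been shown to characterize convergence of a nonlinear iteration.

Some ideas are borrowed. Lemma 2.5 is an inequality of the kind proved for linear projections by Sakai [11] and by Kirchheim, Kopecká and Müller [12]. Our counterexamples follow the plan of [6, 7], in which an orbit makes infinitely many quarter-turns with little loss of norm. The flatness of $K_{\exp}$ that we exploit is known from the theory of error bounds [13].

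## 2 Preliminaries

Let $J$ be linear and firmly nonexpansive, that is, $\|2J-I\|\le1$. Put $Q=(N+N^*)/2$ and $\rho(x)=\langle Qx,x\rangle^{1/2}$. Then

$$
\|Nx\|\le\rho(x),\qquad \|N^*x\|\le\rho(x),\qquad \|Jx\|^2\le\|x\|^2-\rho(x)^2.
\tag{2.1}
$$

So $N$, $N^*$ and $Q$ have the same kernel, whose orthogonal complement $H_0$ reduces $N$. The powers $J^n$ converge strongly [2]. We write $R_s=(sI+N)^{-1}$ for $s>0$. The letter $C$ denotes varying constants.

Let $\mathcal R$ be the space of vectors $b$ such that $|\langle b,x\rangle|\le C_b\rho(x)$ for all $x$. It contains the range of $N^*$ and is a dense subspace of $H_0$.

Since $\|Nx\|^2\le\rho(x)^2\le\|Nx\|\|x\|$, condition (C) holds exactly when $\|x\|\le C\rho(x)$ on $H_0$. In particular, (C) implies (S). If (C) fails, the spectrum of $Q$ accumulates at $0$. Spectral subspaces of disjoint compact subintervals of $(0,1]$ then provide an orthonormal sequence in $\mathcal R$ along which $\rho\to0$. We call it a *slow sequence*.

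With $d_n=\mu(w_n-Au_n)$, the iteration reads

$$
x_{n+1}-x_n=-Nx_n+A^*d_n,\qquad Ax_n-w_n=ANx_n-d_n/\mu.
\tag{2.2}
$$

**Lemma 2.1** *If $\Omega\ne\emptyset$, then $x_n$ converges weakly to a point $p\in\Omega$. Moreover, $\langle d_n,y-w_n\rangle\ge0$ for $y\in K$. If $0\in K$, then*

$$
\rho(x_n)^2+\mu^{-1}\|d_n\|^2+2|\langle d_n,w_n\rangle|\le\|x_n\|^2-\|x_{n+1}\|^2.
\tag{2.3}
$$

*Proof* The iteration composes two firmly nonexpansive maps whose common fixed points form $\Omega$, so weak convergence is standard [1, 14]. The second assertion characterizes $P_K$, and it gives $\langle d_n,w_n\rangle\le0$ if $0\in K$. Now use (2.1) and

$$
\|x_{n+1}\|^2=\|u_n\|^2+2\langle d_n,w_n\rangle-2\mu^{-1}\|d_n\|^2+\|A^*d_n\|^2.\qquad\square
$$

In convergence proofs we replace $x_n$ by $x_n-p$ and $K$ by $K-Ap$. After this *normalization*, $0\in K$, $x_n\rightharpoonup0$ and $w_n\to0$.

In the next lemma operators are complexified, and $\varphi$ is any nonzero rational function that has only negative real poles and vanishes at $0$ and $\infty$.

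**Lemma 2.2** (see [15, 16] for (i) and [17, 18] for (ii))

*(i) Condition (R) holds if and only if $N$ is sectorial of angle less than $\pi/2$, and if and only if $|\omega|\|v\|\le C\|(N+i\omega)v\|$ for all real $\omega$ and all $v$. In that case Cauchy's formula gives $\vartheta<\pi/2$ and $C$, independent of $\varphi$, such that*

$$
\sup_{s>0}\|\varphi(N/s)\|\le C\int_{\arg\zeta=\pm\vartheta}|\varphi(\zeta)|\,\frac{|d\zeta|}{|\zeta|}.
$$

*(ii) Since $N$ is accretive and injective on $H_0$, the integral $\int_0^\infty\|\varphi(N/s)z\|^2\,ds/s$ is bounded above and below by positive multiples of $\|z\|^2$ for $z\in H_0$.*

The following estimate is the key to the half-line. It involves the resolvent only at real points.

**Lemma 2.3** *If (R) holds, then for $a\in H_0$ and $n\ge1$,*

$$
\|J^na\|^2\le C\int_0^\infty\frac{\rho(R_sa)^2}{(1+ns)^2}\,ds.
$$

*Proof* Fix distinct $t_1,t_2,\ldots\in[5/4,7/4]$ and put

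$$
\psi_1=\frac{\zeta}{(t_1+\zeta)(t_2+\zeta)},\quad
\psi_2=\frac{\zeta}{(t_3+\zeta)(t_4+\zeta)},\quad
\psi=\psi_1\psi_2,\quad
b_L=\prod_{l=5}^L\frac{t_l-\zeta}{t_l+\zeta}.
$$

For $t>0$ we have $\|v\|^2-\|(tI-N)R_tv\|^2=4t\rho(R_tv)^2$. Apply this identity successively with $t=st_5,\dots,st_L$, starting from $v=\psi(N/s)z$. Each function $(t_l+\zeta)^{-1}b_{l-1}\psi$ has simple poles and vanishes at infinity, so it is a linear combination of the functions $(t_i+\zeta)^{-1}$, $i\le l$. Hence

$$
\|\psi(N/s)z\|^2\le\|(b_L\psi_1)(N/s)\|^2\,\|\psi_2(N/s)z\|^2+C_Ls\sum_{l\le L}\rho(R_{st_l}z)^2.
\tag{2.4}
$$

On the open right half-plane, $|b_L|\le1$ and $b_L\to0$ pointwise. By Lemma 2.2(i) and dominated convergence, $\sup_s\|(b_L\psi_1)(N/s)\|\to0$.

The operators $(t_lI+N/s)(t_lI+N/s')^{-1}$ have norm at most $3$ when $1/2\le s/s'\le2$. So for $\varphi=\psi$ and $\varphi=\psi_2$, the integral in Lemma 2.2(ii) is comparable to the sum over $s=2^i\sigma$, $i\in\mathbb Z$, uniformly in $\sigma>0$. Sum (2.4) over these $s$, and fix $L$ so large that the first term on the right can be absorbed. We obtain

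$$
\|z\|^2\le C\sum_{s\in\Sigma}s\rho(R_sz)^2\quad(z\in H_0),\qquad
\Sigma=\{2^it_l\sigma:i\in\mathbb Z,\ l\le L\}.
$$

Take $z=\sigma R_\sigma a$. Then $R_sz=\frac{\sigma}{\sigma-s}(R_sa-R_\sigma a)$, and $|s-\sigma|\ge\sigma/8$ on $\Sigma$. Therefore

$$
\|\sigma R_\sigma a\|^2\le C\sum_{s\in\Sigma\cup\{\sigma\}}\frac{s\,\sigma^2}{(\sigma+s)^2}\,\rho(R_sa)^2.
$$

For $1/n\le\sigma\le2/n$, condition (R) bounds $J^n(I+N/\sigma)$, so $\|J^na\|\le C\|\sigma R_\sigma a\|$. Integrate over this interval against $d\sigma/\sigma$. For each $l$ the points $2^it_l\sigma$ sweep $(0,\infty)$ once, and the estimate follows. $\square$

**Lemma 2.4** *Suppose that (S) holds and $0\in K$. Then the numbers $F_k=\sup_{n\ge k}\big(\rho(x_n)^2+\|d_n\|^2\big)$ are summable.*

*Proof* The convex function $h(u)=\frac\mu2\operatorname{dist}(Au,K)^2$ has a $1$-Lipschitz gradient, and $x_{n+1}=u_n-\nabla h(u_n)$. Put $\delta_n=x_{n+1}-x_n$ and $\omega_n=\|u_{n+1}-u_n\|^2=\|J\delta_n\|^2$. As $I-\nabla h$ is nonexpansive, (2.1) gives $\rho(\delta_n)^2\le\omega_{n-1}-\omega_n$. Since $\nabla h(u_n)=-J\delta_n-Nx_{n+1}$, the descent lemma gives

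$$
h(u_{n+1})-h(u_n)\le-\langle Nx_{n+1},J\delta_n\rangle-\tfrac12\omega_n.
$$

The form $\langle Nx,Jy\rangle$ has the nonnegative quadratic part $q(x)=\rho(x)^2-\|Nx\|^2$. Its antisymmetric part is that of $\langle Nx,y\rangle$ and is at most $\kappa\rho(x)\rho(y)$ in modulus. Thus $G_n=h(u_n)+q(x_n)/2$ satisfies, for $n\ge1$,

$$
G_{n+1}-G_n+\frac{\omega_n}2\le\kappa\rho(x_{n+1})\rho(\delta_n)
\le\frac n8(\omega_{n-1}-\omega_n)+\frac{2\kappa^2}n\rho(x_{n+1})^2.
\tag{2.5}
$$

Both $G_n$ and $\rho(x_n)^2$ are summable by (2.3). Multiply (2.5) by $n$ and sum by parts. Since $(2n+1)/8\le3n/8$, we get $\sum n\omega_n<\infty$. Summing (2.5) itself from $k$ onward gives

$$
\sup_{n\ge k}G_n\le G_k+\frac k8\omega_{k-1}+2\kappa^2\sum_{n\ge k}\frac{\rho(x_{n+1})^2}{n},
$$

and the right side is summable in $k$. Finally, $\|d_n\|^2=2\mu h(u_n)$ and $\rho(x_{n+1})^2=q(x_{n+1})+\|A^*d_n-J\delta_n\|^2$, while $\omega_n$ is nonincreasing and summable. $\square$

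**Lemma 2.5** *Let $x_n\in H_1$, $p_n,y_n\in\mathbb R^m$ and $\varepsilon_n\ge0$ be arbitrary sequences such that, for $s\le k<n\le t$,*

$$
\|x_{k+1}-x_k\|^2\le\varepsilon_k,\qquad
\big|\|x_k-x_n\|^2-\|x_{k+1}-x_n\|^2-\langle p_k,y_n\rangle\big|\le\varepsilon_k.
\tag{2.6}
$$

*Assume that either*

*(i) all $p_k$ and $y_n$ lie in $\mathbb R^m_+$; or*

*(ii) $m=2$ and $\langle p_k,y_n\rangle\ge-\varepsilon_k$ for all $k,n$.*

*Then $\|x_t-x_s\|^2\le C_m\sum_{k=s}^{t-1}\varepsilon_k$, where $C_m$ depends only on $m$.*

*Proof* Write $D(a,b)=\|x_a-x_b\|^2$, and let $P(a,b)$ and $E(a,b)$ be the sums of $p_k$ and $\varepsilon_k$ over $a\le k<b$. Then

$$
|D(a,n)-D(b,n)-\langle P(a,b),y_n\rangle|\le E(a,b),\qquad a\le b\le n.
\tag{2.7}
$$

*Step 1.* Call $[b,c]$ *balanced* if some vector $v$, nonnegative in case (i), satisfies $1\le\langle v,y_n\rangle\le7$ on $[b,c]$. We show that it suffices to prove $D(b,c)\le\Gamma E(b,c)$ on balanced intervals, with $\Gamma$ depending only on $m$.

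Let $E=E(s,t)$ and suppose that $\ell=\|x_t-x_s\|>8\sqrt E$. Let $b$ be the first index with $R=\|x_b-x_s\|\ge\ell/2$. Steps have length at most $\sqrt E$, so $R\le5\ell/8$ and $\|x_t-x_b\|>R/4$. Let $c$ be maximal with $\|x_n-x_b\|\le R/4$ on $[b,c]$. Then $\|x_c-x_b\|\ge R/4-\sqrt E$. On $[b,c]$,

$$
D(s,n)-D(b,n)=R^2+2\langle x_b-x_s,x_n-x_b\rangle\in[R^2/2,\,3R^2/2].
$$

By (2.7), $[b,c]$ is balanced with $v=4P(s,b)/R^2$. Hence $\ell\le2R\le8(1+\sqrt\Gamma)\sqrt E$, as required.

*Step 2.* We prove (i) by induction on $m$. The case $m=0$ is (2.7). Let $[b,c]$ be balanced, and call coordinate $i$ *large at $n$* if $v^iy_n^i\ge1/m$. Each index has a large coordinate, and always $v^iy_n^i\le7$.

We claim that $D(a,a')\le\Gamma_lE(a,a')$ whenever at most $l$ different coordinates are large at interior indices of $[a,a']\subset[b,c]$. Here $\Gamma_l\ge1$ depends only on $l$ and $m$. If there is no interior index, the constant $1$ works. This covers $l=0$.

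For the inductive step, let coordinate $i$ be large exactly at the interior indices $n_1<\dots<n_h$, where $h\ge1$, and put $n_0=a$. The claim for $l-1$ applies to every $[n_{j-1},n_j]$ and to $[n_h,a']$. By (2.7) and nonnegativity,

$$
P^i(n_{j-1},n_j)\le mv^i\langle P(n_{j-1},n_j),y_{n_j}\rangle\le mv^i(\Gamma_{l-1}+1)E(n_{j-1},n_j).
$$

On $[a,n_h]$, (2.6) remains true if we delete coordinate $i$ and replace $\varepsilon_k$ by $\varepsilon_k+7p_k^i/v^i$. The result for $m-1$ gives

$$
D(a,n_h)\le C_{m-1}\big(1+7m(\Gamma_{l-1}+1)\big)E(a,n_h).
$$

The claim follows from $D(a,a')\le2D(a,n_h)+2D(n_h,a')$. Take $\Gamma=\Gamma_m$.

*Step 3.* In case (ii), let $[b,c]$ be balanced. The points $y_n/\langle v,y_n\rangle$ lie on a line. Let $y',y''$ be the vectors $y_n$ that give the two extreme points. Then $y_n=\alpha_n'y'+\alpha_n''y''$ with nonnegative coefficients of sum at most $7$. Apply (i) on $[b,c]$ with $y_n$, $p_k$, $\varepsilon_k$ replaced by

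$$
(\alpha_n',\alpha_n''),\qquad
\big(\langle p_k,y'\rangle+\varepsilon_k,\ \langle p_k,y''\rangle+\varepsilon_k\big),\qquad 8\varepsilon_k.\qquad\square
$$

All three counterexamples rest on the next lemma. For a cone $K$, let $K^+=\{\lambda:\langle\lambda,y\rangle\ge0\text{ for all }y\in K\}$. A *path* is a pair $z\in C^1([0,\tau];H_1)$, $\lambda\in C([0,\tau];K^+)$.

**Lemma 2.6** *Let $K$ be a closed convex cone and $A=A'+A''$, where $\|A'x\|\le\beta\rho(x)$ for all $x$ and $\beta\ge1$. Define the cost of a path by*

$$
\Delta=\int_0^\tau\|\dot z-N^*z-(A'')^*\lambda\|\,dt+
\beta\Big(\int_0^\tau\big[\|\dot z\|^2+\rho(z)^2+\|\lambda\|^2+\operatorname{dist}(A''z,K)^2\big]dt\Big)^{1/2}.
$$

*If $\|x_0\|\le1$, then $\langle x_{\lfloor\tau\rfloor},z(\tau)\rangle\ge\langle x_0,z(0)\rangle-C\Delta$, where $C$ depends only on $\mu$ and $\|A\|$.*

*Proof* By (2.3), $\|x_n\|\le1$, and $\gamma_n=\rho(x_n)+\|d_n\|$ satisfies $\sum\gamma_n^2\le C$. By (2.2), $\langle x_{n+1},z(n+1)\rangle-\langle x_n,z(n)\rangle$ is the integral over $[n,n+1]$ of

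$$
\langle x_n,\dot z-N^*z-(A'')^*\lambda\rangle+\langle A''x_n,\lambda\rangle+\langle d_n,Az\rangle+\langle x_{n+1}-x_n,z(n+1)-z\rangle.
$$

Since $w_n\in K$ and $\|A''x_n-w_n\|\le C\beta\gamma_n$, the second term is at least $-C\beta\gamma_n\|\lambda\|$. Since $d_n\in K^+$, the third is at least $-\gamma_n(\operatorname{dist}(A''z,K)+\beta\rho(z))$. The fourth is at least $-C\gamma_n\int_n^{n+1}\|\dot z\|\,dt$. Sum over $n<\lfloor\tau\rfloor$, use the Cauchy–Schwarz inequality, and note that $\|z(\tau)-z(\lfloor\tau\rfloor)\|\le\Delta$. $\square$

**Remark 2.1** To show that a cone is not safe, we construct $A$ and unit vectors $e_j\rightharpoonup0$ by induction. For each $j$ we give one or two paths leading from $e_j$ to $e_{j+1}$, up to gaps at their endpoints. The costs and the norms of the gaps will total $O(2^{-j})$. Fix any admissible $\mu$, and take $x_0=e_{j_0}$ with $j_0$ large. By Lemma 2.6, for each $j\ge j_0$ some iterate satisfies $\langle x_n,e_j\rangle\ge1/2$. So $\{x_n\}$ is not relatively compact, although $0\in\Omega$.

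At step $j$ we write $A=A_j^-+A_j+A_j^+$. The operator $A'=A_j^-$ involves only vectors of $\mathcal R$ chosen earlier, so its constant $\beta_j$ is known when the step begins. We compute costs with $A_j$ in place of $A''=A_j+A_j^+$. The error is at most

$$
\|A_j^+\|\big(\tau\sup\|\lambda\|+\beta_j\sqrt\tau\sup\|z\|\big).
$$

A bound for the bracket is known at the end of step $j$, and later choices make $\|A_j^+\|$ so small that the error is below $2^{-j}$.

Likewise, $o(1)$ denotes a term that can be made uniformly as small as desired by vectors chosen after the scalar parameters of step $j$. We make the total cost of such terms less than $2^{-j}$. Each choice is thus subject to finitely many smallness conditions. The constants in $O(\cdot)$ are absolute.

## 3 Main results

In this section $J$ is any linear firmly nonexpansive operator on $H_1$.

**Theorem 3.1** (Criterion for a half-line) *The following are equivalent:*

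*(a) $\mathbb R_+$ is safe for $J$;*

*(b) every nonempty closed interval is safe for $J$;*

*(c) $J$ satisfies (R).*

*Proof* Clearly (b) implies (a).

(c)⇒(b). Normalize, and write $Ax=\langle a,x\rangle$. If $K=\{0\}$, the iteration is linear and averaged, and [2] applies. Otherwise, since $Au_n\to0$, the scalars $d_n$ eventually have one sign. After a shift of index and possibly a reflection of $H_2$,

$$
x_{n+1}=Jx_n+d_na,\qquad d_n\ge0.
$$

As $\|x_n\|$ is nonincreasing and $x_n\rightharpoonup0$, it suffices to find a norm convergent subsequence.

If $\sum d_n<\infty$, then $\{x_n\}$ is relatively compact, because $\|x_n-J^{n-l}x_l\|\le\|a\|\sum_{k\ge l}d_k$ and $J^n$ converges strongly. So assume that $\sum d_n=\infty$. The component of $x_n$ in $\ker N$ is bounded, which forces $a\in H_0$. Put

$$
y_n=x_n-J^nx_0=\sum_{k<n}d_kJ^{n-1-k}a,\qquad V(s)=\sum_{k\ge0}\frac{d_k}{(1+s)^{k+1}}.
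$$

Then $\sum_n(1+s)^{-n-1}y_n=V(s)R_sa$, and $\sum\rho(y_n)^2<\infty$ by (2.1) and (2.3). By Hilbert's inequality, $W(s)=V(s)^2\rho(R_sa)^2$ satisfies

$$
\int_0^\infty W(s)\,ds\le\sum_{l,n\ge0}\frac{\rho(y_l)\rho(y_n)}{l+n+1}<\infty.
$$

The function $V$ is positive and decreasing. Since $\sum d_k^2<\infty$, we have $sV(s)^2\to0$ as $s\to0$. Hence there are arbitrarily small $\sigma>0$ with $\sigma V(\sigma)^2\le sV(s)^2$ on $[\sigma,1]$. For such $\sigma$ and $1\le n\le T=\lfloor1/\sigma\rfloor$,

$$
V(\sigma)^2\le\max\{1,s/\sigma\}V(s)^2\le\frac{1+ns}{n\sigma}V(s)^2,\qquad0<s\le1.
$$

For $s\ge1$ we use $\rho(R_sa)\le\|a\|$ and $\sigma V(\sigma)^2\le V(1)^2$. Lemma 2.3 now gives

$$
V(\sigma)^2\|J^na\|^2\le\frac{\varepsilon_n^2}{n\sigma},\qquad
\varepsilon_n^2=C\int_0^1\frac{W(s)}{1+ns}\,ds+\frac Cn.
$$

Here $\varepsilon_n$ does not depend on $\sigma$, and it tends to $0$ by dominated convergence. Since $\sum_{k<T}d_k\le eV(\sigma)$,

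$$
\frac1T\sum_{n=1}^T\|y_n\|\le\frac{eV(\sigma)\|a\|}{T}+\frac{e}{T\sqrt\sigma}\sum_{n=1}^T\frac{\varepsilon_n}{\sqrt n}.
$$

The right side tends to $0$ along the chosen $\sigma$. So $\liminf\|y_n\|=0$, and a subsequence of $x_n$ converges in norm.

(a)⇒(c). Suppose that (R) fails. It then fails for $J^*$ too. Given $0<\varepsilon<1/2$, Lemma 2.2(i) provides a complex vector $v$ and, after conjugation if necessary, $\omega>0$ with $\|(N^*+i\omega)v\|<\varepsilon\omega\|v\|/2$. This inequality survives removal of the component of $v$ in $\ker N$. By density we may take $v\in\mathcal R+i\mathcal R$. After multiplication by a complex scalar, $v=p+iq$ with

$$
p\perp q,\qquad\|q\|\le\|p\|=1,\qquad
\|N^*p-\omega q\|\le\varepsilon\omega,\qquad\|N^*q+\omega p\|\le\varepsilon\omega.
\tag{3.1}
$$

It follows that $\rho(p)^2,\rho(q)^2\le\varepsilon\omega$. Also $\omega\le4\varepsilon$, because $\omega/2\le\|N^*q\|\le\rho(q)$.

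We follow Remark 2.1 with $a_1=1$. At step $j$ choose $a_{j+1}>0$ with $\gamma=a_{j+1}/a_j\le2^{-j}$, then a small $\varepsilon$, and then $\omega,p_j,q_j$ as in (3.1). Set $e_j=p_j$ and

$$
A=\sum_ia_i\langle p_i,\cdot\rangle.
$$

The operators $A_j^-$, $A_j$, $A_j^+$ consist of the terms with $i<j$, $i\in\{j,j+1\}$, and $i>j+1$, respectively. We have $p_j\rightharpoonup0$ because $p_j\in H_0$ and $\rho(p_j)\to0$. Since $p_j,q_j\in\mathcal R$, the quantities $\rho(p_{j+1})$, $\langle p_{j+1},p_j\rangle$ and $\langle p_{j+1},q_j\rangle$ are all $o(1)$.

The first path is

$$
z=p_j\cos\omega t+q_j\sin\omega t,\qquad\lambda=0,\qquad0\le\omega t\le\pi/2.
$$

Here $\|\dot z-N^*z\|\le2\varepsilon\omega$ and $A_jz=a_j\cos\omega t+o(1)$. Its cost is $O(\beta_j\sqrt\varepsilon)+o(1)$.

With $\nu=\gamma\omega$, the second path is

$$
z=q_j\cos\nu t+(p_{j+1}-\gamma p_j)\sin\nu t,\qquad
\lambda=\frac{\omega}{a_j}\cos\nu t,\qquad0\le\nu t\le\pi/2.
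$$

Here $A_jz=o(1)$ and $A_j^*\lambda=(\omega p_j+\nu p_{j+1})\cos\nu t$. By (3.1),

$$
\|\dot z-N^*z-A_j^*\lambda\|\le\gamma\nu+2\varepsilon\omega+o(1).
$$

The second integrand in the cost is $O(\varepsilon\omega/a_j^2)+o(1)$. So the cost is

$$
O\big(\gamma+\varepsilon/\gamma+\beta_ja_j^{-1}\sqrt{\varepsilon/\gamma}\big)+o(1),
$$

and the final gap is $\gamma$. For small $\varepsilon$ the total is $O(2^{-j})$. Thus $\mathbb R_+$ is not safe. $\square$

**Theorem 3.2** (Criterion for polyhedra) *The following are equivalent:*

*(a) $\mathbb R^3_+$ is safe for $J$;*

*(b) every nonempty polyhedron in any $\mathbb R^m$, and every nonempty closed convex subset of $\mathbb R^2$, is safe for $J$;*

*(c) $J$ satisfies (S).*

*Proof* Clearly (b) implies (a).

(c)⇒(b). Normalize. By (2.2),

$$
\|x_k-x_n\|^2-\|x_{k+1}-x_n\|^2=\|x_k\|^2-\|x_{k+1}\|^2-2\langle Nx_k,x_n\rangle+2\langle d_k,Ax_n\rangle.
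$$

For $n>k$, condition (S) and (2.2) bound both $|\langle Nx_k,x_n\rangle|$ and $|\langle d_k,Ax_n-w_n\rangle|$ by $CF_k$. So (2.6) holds with

$$
p_k=2d_k,\qquad y_n=w_n,\qquad\varepsilon_k=\|x_k\|^2-\|x_{k+1}\|^2+CF_k,
$$

and $\sum\varepsilon_k<\infty$ by Lemma 2.4.

If $K\subset\mathbb R^2$, Lemma 2.1 gives $2\langle d_k,w_n\rangle\ge2\langle d_k,w_k\rangle\ge-\varepsilon_k$ for all $k,n$. By Lemma 2.5(ii), $\{x_n\}$ is Cauchy.

If $K$ is a polyhedron, let $\langle\nu_i,y\rangle\ge0$, $i\le l$, be its constraints that are active at $0$. For large $k$ no others are active at $w_k$, so $2d_k=\sum_i\alpha_k^i\nu_i$ with $\alpha_k^i\ge0$. Apply Lemma 2.5(i) to the vectors $(\alpha_k^i)_i$ and $(\langle\nu_i,w_n\rangle)_i$. Again $\{x_n\}$ is Cauchy.

(a)⇒(c). Suppose that (S) fails. Then (C) fails, so there is a slow sequence. Moreover, for each $\varepsilon\in(0,1)$ there are $p,q$ with

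$$
\langle N^*p,q\rangle=1,\qquad\rho(p),\rho(q)\le\varepsilon.
$$

They satisfy $\langle N^*q,p\rangle=-1+2\langle Qp,q\rangle=-1+O(\varepsilon^2)$.

At step $j$ choose a small $\varepsilon=\varepsilon_j$, then such $p,q$, then $0<\eta\le\varepsilon$ with $\eta(\|p\|+\|q\|)\le\varepsilon$, and finally $e_j$ far out in the slow sequence. Define

$$
b_j=\varepsilon^{-1/2}(\eta e_{j+1}-N^*p),\qquad c_j=-\varepsilon^{-1/2}(\eta e_j+N^*q).
$$

Both vectors have norm at most $2\sqrt{\varepsilon_j}$. Set

$$
Ax=\Big(\sum_{i\text{ odd}}\langle b_i,x\rangle,\ \sum_{i\text{ even}}\langle b_i,x\rangle,\ \sum_i\langle c_i,x\rangle\Big).
$$

Let $A_j$ consist of the terms $b_j$, $c_j$ and the $e_j$-term in the formula for $b_{j-1}$. The remaining terms with $i<j$ form $A_j^-$, and those with $i>j$ form $A_j^+$.

With $\theta=\eta^2t\in[0,\pi/2]$, take

$$
z=(e_j+\eta p)\cos\theta+(e_{j+1}+\eta q)\sin\theta.
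$$

Let $\lambda$ have the entry $\sqrt\varepsilon\,\eta\cos\theta$ in the coordinate containing $b_j$, the entry $\sqrt\varepsilon\,\eta\sin\theta$ in the third coordinate, and $0$ in the remaining one. The values $\rho(e_j)$, $\rho(e_{j+1})$, and the inner products of $e_j,e_{j+1}$ with $p,q$, are $o(1)$. Direct computation gives

$$
\begin{aligned}
\dot z-N^*z-A_j^*\lambda&=\eta^3(q\cos\theta-p\sin\theta)+o(1),\\
\sqrt\varepsilon\,\langle b_j,z\rangle&=-\eta\rho(p)^2\cos\theta+o(1),\\
\sqrt\varepsilon\,\langle c_j,z\rangle&=-\eta(1+\langle N^*q,p\rangle)\cos\theta-\eta\rho(q)^2\sin\theta+o(1).
\end{aligned}
$$

The remaining coordinate of $A_jz$ is a nonnegative multiple of $\cos\theta$, up to $o(1)$. Thus both integrands in the cost are $O(\varepsilon\eta^2)+o(1)$. As $\tau=\pi/(2\eta^2)$, the cost is $O(\beta_j\sqrt\varepsilon)+o(1)$, and the gaps total at most $\varepsilon$. By Remark 2.1, $\mathbb R^3_+$ is not safe. $\square$

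**Theorem 3.3** (Criterion for all convex sets) *The following are equivalent:*

*(a) $K_{\exp}$ is safe for $J$;*

*(b) every nonempty closed convex subset of any $\mathbb R^m$ is safe for $J$;*

*(c) $J$ satisfies (C).*

*Proof* Clearly (b) implies (a).

(c)⇒(b). Since $Nx_n\to0$, the component of $x_n$ in $H_0$ tends to $0$. By (2.2), the component in $\ker N$ stays in a finite-dimensional affine subspace, where weak convergence is strong.

(a)⇒(c). Suppose that (C) fails. Put $a_1=1$. At step $j$ choose a small $a_{j+1}\in(0,1)$, then a large $s_j\ge1$, and then $e_j$ far out in a slow sequence. Set

$$
Ax=\sum_ia_i\langle e_i,x\rangle(-1,1/s_i,0).
$$

Let $A_j^-$ consist of the terms with $i<j$, and let

$$
A_jx=a_j\langle e_j,x\rangle(-1,1/s_j,0)+a_{j+1}\langle e_{j+1},x\rangle(-1,0,0).
$$

Then $\|A_j^+\|\le1/s_{j+1}+2\sum_{i\ge j+2}a_i$, which later choices make small.

For $0\le\theta\le\pi/2-2^{-j}$ put

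$$
z=e_j\cos\theta+e_{j+1}\sin\theta,\qquad
s=s_j\Big(1+\frac{a_{j+1}}{a_j}\tan\theta\Big),
$$

and traverse this arc with speed $\dot\theta=e^{-2s}/s_j$. The duration is finite and does not depend on $e_j$ or $e_{j+1}$. Since $A_jz=(a_j/s_j)\cos\theta\,(-s,1,0)$, we have $\operatorname{dist}(A_jz,K_{\exp})\le e^{-s}/s_j$.

The inequality $e^{x+s-1}\ge x+s$ shows that $(-1,-s,e^{s-1})\in K_{\exp}^+$. Take

$$
\lambda=\frac{\dot\theta\cos\theta}{a_{j+1}}\,(-1,-s,e^{s-1}).
$$

Then $A_j^*\lambda=\dot z$, while $N^*z$ and $\rho(z)$ are $o(1)$. Moreover,

$$
\|\dot z\|^2+\|\lambda\|^2+\operatorname{dist}(A_jz,K_{\exp})^2\le\frac{5\dot\theta}{s_ja_{j+1}^2}.
$$

The cost is therefore $O\big(\beta_j/(a_{j+1}\sqrt{s_j})\big)+o(1)$, and the final gap is at most $2^{-j}$. Choosing $s_j$ large and using Remark 2.1, we conclude that $K_{\exp}$ is not safe. $\square$

**Corollary 3.1** *Let $J=\frac1k\sum_i(I+rM_i)^{-1}$, where the $M_i$ are bounded, self-adjoint and positive semidefinite. If $\Omega\neq\emptyset$ and $\dim H_2\le2$, then (1.1) converges in norm. If $\sum_iM_i$ does not have closed range, norm convergence fails for some consistent problem with $\dim H_2=3$.*

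*Proof* The operator $N$ is self-adjoint, so (S) holds with $\kappa=1$. Also $\rho(x)^2$ is comparable to $\langle\sum_iM_ix,x\rangle$, so (C) holds exactly when $\sum_iM_i$ has closed range. Apply Theorems 3.2 and 3.3. $\square$

**Remark 3.1** The proof of (c)⇒(b) in Theorem 3.3 uses only weak convergence, $Nx_n\to0$ and $\dim H_2<\infty$. So (C) also suffices when $P_K$ is replaced by the resolvent of any $g$ satisfying (A1)–(A4) of [1], provided that the problem is consistent.

**Remark 3.2** All three thresholds occur for He's algorithm with a single bi-function. In Example 1.1(iii), one linear inequality can destroy norm convergence. In (ii), one inequality cannot, but three can. In (i), no finite number of linear inequalities can, but one exponential cone constraint can.

## 4 Conclusion

For a linear first problem, a constant resolvent parameter and a finite-dimensional constraint, conditions (R), (S) and (C) decide exactly when the shrinking step of [1] can be omitted for all intervals, all polyhedra and all closed convex sets, respectively.

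Two questions remain open here. The operators for which the quadrant $\mathbb R^2_+$ is safe form a class between (S) and (R), which we have not identified. We also do not know whether (R) suffices for every monotone bi-function $g$ on an interval.

**References**

1. He, Z: The split equilibrium problem and its convergence algorithms. J. Inequal. Appl. **2012**, 162 (2012)
2. Baillon, JB, Bruck, RE, Reich, S: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. **4**, 1-9 (1978)
3. Borwein, JM, Sims, B, Tam, MK: Norm convergence of realistic projection and reflection methods. Optimization **64**, 161-178 (2015)
4. Bartz, S, Bauschke, HH, Gao, Y, Moursi, WM: Strong convergence of FISTA for affinely constrained convex quadratic minimization. arXiv:2604.01636 (2026)
5. Genel, A, Lindenstrauss, J: An example concerning fixed points. Israel J. Math. **22**, 81-86 (1975)
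6. Baillon, JB: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369-376 (1978)
7. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
8. Bauschke, HH, Matoušková, E, Reich, S: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715-738 (2004)
9. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
10. Badea, C, Seifert, D: Ritt operators and convergence in the method of alternating projections. J. Approx. Theory **205**, 133-148 (2016)
11. Sakai, M: Strong convergence of infinite products of orthogonal projections in Hilbert space. Appl. Anal. **59**, 109-120 (1995)
12. Kirchheim, B, Kopecká, E, Müller, S: Do projections stay close together? J. Math. Anal. Appl. **350**, 859-871 (2009)
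13. Lindstrom, SB, Lourenço, BF, Pong, TK: Error bounds, facial residual functions and applications to the exponential cone. Math. Program. **200**, 229-278 (2023)
14. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn., Chapters 4-5. Springer, Cham (2017)
15. Nagy, B, Zemánek, J: A resolvent condition implying power boundedness. Studia Math. **134**, 143-151 (1999)
16. Le Merdy, C: $H^\infty$ functional calculus and square function estimates for Ritt operators. Rev. Mat. Iberoam. **30**, 1149-1190 (2014)
17. McIntosh, A: Operators which have an $H_\infty$ functional calculus. Proc. Centre Math. Anal. Austral. Nat. Univ. **14**, 210-231 (1986)
18. Haase, M: The Functional Calculus for Sectorial Operators, Chapter 7. Birkhäuser, Basel (2006)
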